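# ALISTA with Closed-Form Weights Can Converge Linearly up to the Identifiability Limit

Claude

*Autonomous unpublished manuscript*

## Highlights

For almost every $N\times M$ dictionary with $M>N\ge5$, ALISTA with its closed-form (Frobenius) weights has a data-free schedule of step sizes and thresholds that:

- recovers **all** bounded $s$-sparse vectors at a uniform linear rate for $s\le N/2$, whereas the coherence theory stops at $s=O(\sqrt N)$ when $M\ge2N$;
- attains the **largest sparsity range possible** for any decoder;
- has **periodic** step sizes and reduces the error until it is proportional to the noise.

The improvement is in the range of sparsity. The rate constant is not explicit and is very small.

## Introduction to Analytic LISTA (ALISTA)

**Problem:** We observe $b=Dx^*+\varepsilon$, where $D\in\mathbb R^{N\times M}$ has columns $d_i$, and seek

$$x^*\in\mathcal X(B,s)=\{x:\|x\|_0\le s,\ \|x\|_\infty\le B\},\qquad s\ge1 .$$

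**ALISTA:** LISTA [1] and LISTA-CP [2] learn their weight matrices. Liu, Chen, Wang and Yin [3] compute one matrix $W$ from $D$ and leave two free scalars per layer:

$$x^{k+1}=\eta_{\theta_k}\big(x^k-\gamma_kW^T(Dx^k-b)\big),\qquad x^0=0. \tag{ALISTA}$$

Here $\eta_\theta$ is soft-thresholding. Subject to $\operatorname{diag}(W^TD)=\mathbf 1$, the matrix analyzed in [3] minimizes $\max_{i\ne j}|(W^TD)_{ij}|$, with optimal value $\tilde\mu$. The matrix used in practice [3, 4] minimizes $\|W^TD\|_F$ under the same constraint. It has the closed form

$$W=(DD^T)^{-1}D\operatorname{diag}(\omega)^{-1},\qquad \omega_i=d_i^T(DD^T)^{-1}d_i. \tag{1}$$

The main theorem of [3] gives uniform linear convergence on $\mathcal X(B,s)$ when $\varepsilon=0$ and

$$s<(1+1/\tilde\mu)/2. \tag{2}$$

**Other guarantees:** Momentum and instance-dependent parameters improve the rate under a condition of the same form [4]. A recent account of the theory also assumes such a condition [5]. Soft-thresholding with decreasing thresholds converges linearly under restricted eigenvalue or isometry conditions [6, 7], for example $\delta_s+\sqrt2\delta_{2s}+\delta_{3s}<1$. Bamberger, Heckel and Krahmer [8] need only injectivity on sparse vectors, but they use ReLU networks with free weights and a width chosen for each target accuracy.

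**Issues:** The inequality $(\operatorname{tr}W^TD)^2\le N\|W^TD\|_F^2$ gives $\tilde\mu^2\ge\frac{M-N}{N(M-1)}$. For a $250\times500$ dictionary, (2) therefore allows at most $s=11$. Restricted isometry conditions, and $\ell_1$ minimization itself, require $N\gtrsim s\log(M/s)$ [9, Chapter 10]. Yet generic measurements determine every signal with $s\le N/2$, which is $s=125$ in this example. Can the scalars of ALISTA close this gap?

## Our Contributions

- For nondegenerate weights and $M>N\ge5$, we replace (2) by the necessary condition that distinct $s$-sparse vectors have distinct measurements. The network is unchanged, and one schedule serves all signals and all depths.
- We prove that the weights (1) are nondegenerate for almost every dictionary.
- We show that every rank-$N$ dictionary with pairwise independent columns admits nondegenerate data-free weights after an arbitrarily small rescaling of its columns.

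## From Incoherence to Identifiability

Let $D$ have rank $N$, and let $W=HD\operatorname{diag}(\omega)^{-1}$ with $H\succ0$ and $\omega_i>0$. This form includes (1). The matrix $G=W^TD$ has kernel $\ker D$. It is self-adjoint and positive semidefinite for the inner product

$$\langle x,y\rangle=\sum_i\omega_ix_iy_i .$$

Let $\lambda_1,\dots,\lambda_N$ be its positive eigenvalues, with orthonormal eigenvectors $v_1,\dots,v_N$. Put $\ell_a=\operatorname{diag}(\omega)v_a$.

**Assumption 1 (Nondegenerate weights).** *The pair $(D,W)$ has the above form, the $\lambda_a$ are distinct, and:*

- *(A1) no nonzero quadratic form with integer coefficients in $[-4,4]$ vanishes at any $\ell_a$;*
- *(A2) $v_{a,i}v_{a',j}\ne v_{a,j}v_{a',i}$ whenever $a\ne a'$ and $i\ne j$;*
- *(A3) $|v_{a,i}|\ne|v_{a,j}|$ whenever $i\ne j$.*

These conditions do not involve $s$. Applying (A1) to the form $(z^T\ell)^2$ gives

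$$\langle v_a,z\rangle\ne0\quad\text{for all nonzero }z\in\{-1,0,1\}^M. \tag{3}$$

In particular, no $v_a$ has a zero entry.

**Theorem 1 (Recovery error upper bound).** *Let $M>N\ge5$. Suppose that Assumption 1 holds and that $\ker D$ contains no nonzero $2s$-sparse vector. There exist $c,C>0$ and periodic sequences $\gamma_k>0$, $\vartheta_k\ge0$, depending only on $(D,W,s)$, with the following property. For every $B>0$, (ALISTA) with $\theta_k=B\vartheta_k\exp(-ck)$ satisfies*

$$\|x^k-x^*\|_2\le CB\exp(-ck) \tag{4}$$

*for all $x^*\in\mathcal X(B,s)$ and all $k$ such that $\|\varepsilon\|_2\le B\exp(-ck)$. In particular, if $\varepsilon=0$, then (4) holds for every $k$.*

**Theorem 2 (Nondegeneracy is generic).** *Let $M>N\ge5$.*

*(a) For almost every $D\in\mathbb R^{N\times M}$, and for almost every $D$ with unit columns, the weights (1) satisfy Assumption 1.*

*(b) Let $D$ have rank $N$ and pairwise linearly independent columns. For almost every positive diagonal $\Sigma$, there is $H\succ0$ such that $(D\Sigma,HD\Sigma)$ satisfies Assumption 1.*

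**Corollary (Exact sparsity range).** *Let $M>N\ge5$ and $\varepsilon=0$. For almost every $D$ with unit columns, (ALISTA) with the weights (1) has a schedule converging uniformly and linearly on $\mathcal X(B,s)$ if and only if $s\le N/2$.*

*Proof.* For almost every $D$, any $N$ columns are independent, so the two theorems give sufficiency. If $2s>N$, take a small nonzero kernel vector with at most $N+1\le2s$ nonzero entries. It is the difference of two members of $\mathcal X(B,s)$, and no decoder can distinguish them. ∎

**Comparison of Sparsity Ranges** (generic $D$, $M\ge2N$, $N\ge5$):

| LISTA-CP [2], ALISTA [3], HyperLISTA [4] | Homotopy under restricted isometry [7] | ALISTA (this paper) | Any decoder |
|---|---|---|---|
| at most $O(\sqrt N)$ | needs $s\log(M/s)\lesssim N$ | every $s\le N/2$ | at most $N/2$ |

**Idea of the proof:** Thresholding moves each large coordinate toward zero by the sum of all remaining thresholds. We keep the iterate near a moving target that compensates for this drift in advance. The required feedback is computed inside the network, using five eigendirections of the residual as memory.

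Four ingredients are borrowed: polynomials realized by step sizes [10], threshold continuation [6, 7, 11], dithering of a nonlinearity [12], and the register model of narrow networks [13]. Here the registers must be operated by scalars alone, with no bias and with bounds independent of the size of the signal.

**Scope:** The construction has a period at least exponential in $M$, very large steps, and many zero thresholds. It assumes exact arithmetic and is not a practical training method. We do not improve the constant $c$ of [3] in the range (2), and we do not claim that our rate is optimal. The coherence-minimizing weights of [3] are covered only when they satisfy Assumption 1.

## Appendix A. Proof of Theorem 1

Write $\|\cdot\|$ for the norm of $\langle\cdot,\cdot\rangle$, and $Q$ for the corresponding orthogonal projector onto $\ker D$. Let $\mathbf 1_i$ be the $i$-th coordinate vector, $L=\|\mathbf 1\|$, and $U=\operatorname{span}(v_1,v_2)$. The function $\operatorname{clip}(t)=\max(-1,\min(1,t))$ acts entrywise. Thus $\eta_\theta(x)=x-\theta\operatorname{clip}(x/\theta)$ for $\theta>0$.

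Choose $\bar x$ with $D\bar x=b$, and decompose an iterate as

$$x=p+r,\qquad r=\sum_aq_av_a,\qquad q_a=\langle v_a,x-\bar x\rangle .$$

Then $Dp=b$. We call the numbers $q_a$ *registers*.

**Lemma 1 (Stages).** *For every $\alpha\in\mathbb R^N$ there are $N+1$ positive step sizes such that the layers with these steps and thresholds $0,\dots,0,\theta$ perform*

$$p^+=p-\theta Qz,\qquad q_a^+=\alpha_aq_a-\theta\langle v_a,z\rangle,\qquad z=\operatorname{clip}\Big(\frac{p+\sum_a\alpha_aq_av_a}{\theta}\Big). \tag{5}$$

*For $\theta=0$ we set $z=0$.*

*Proof.* Take a polynomial $P_0$ of degree at most $N$ with $P_0(0)=1$ and $P_0(\lambda_a)=\alpha_a$. Let

$$P(t)=P_0(t)-\Gamma t\prod_a(1-t/\lambda_a).$$

Choose $0<t_0<\dots<t_N$ strictly interlacing the eigenvalues. For large $\Gamma$, the signs of $P$ at $0,t_0,\dots,t_N$ alternate. Hence $P(t)=\prod_{k=0}^N(1-\gamma_kt)$ with all $\gamma_k>0$. These steps multiply $x-\bar x$ by $P(G)$, and the final thresholding gives (5). ∎

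We call (5) a *stage*. A stage with $\theta=0$ can rescale registers or reset them to zero. A *program* is a finite sequence of stages, and its *cost* is the sum of its thresholds. A program of cost $h$ changes $p$ by $-Q\zeta$ with $\|\zeta\|_\infty\le h$. Multiplying the state and all thresholds by $T>0$ multiplies the trajectory by $T$.

Call a function *admissible* if it is odd and continuous on the compact space $[-\infty,\infty]^M$. Such a function is bounded and uniformly continuous on $\mathbb R^M$. Let

$$\mathcal P_R=\{p\in\mathbb R^M:\min_i|p_i|\le R\}.$$

**Proposition 1 (Feedback at small cost).** *Let $F$ be admissible with values in $U$, let $g$ be admissible and real-valued, and let $R,\Delta>0$. There is a program of cost at most $\Delta$ that takes every state with $p\in\mathcal P_R$ and $|g(p)|\ge1$ to a state $(p',r')$ with $\|r'-F(p')\|_\infty\le\Delta$.*

This is proved in Appendix B. We use it to construct one program, called a *round*, which we repeat at decreasing scales.

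### Step 1: Constants

Set

$$\nu=\min\{\|w_{S^c}\|:w\in\ker D,\ \|w\|=1,\ |S|\le s\}>0,\qquad\kappa=4M/\nu^2 .$$

Make the following choices in order.

1. Choose $\delta>0$ so that $\|w\|\le2\delta$ implies $\kappa\|w\|_\infty\le1$. Choose $R$ so that $\|e\|\le L+2\delta$ implies $\|e\|_\infty\le R$.

2. Choose $\epsilon_0>0$ so that, for $s$-sparse $y$ and $e\in\ker D$,
$$\|y+e\|_\infty\le2\epsilon_0\ \Longrightarrow\ \|e\|+2L\sqrt{\|y\|_\infty}\le\delta/2. \tag{6}$$
This is possible because $\nu\|e\|\le\|y+e\|$.

3. Put $A=(R+2)(1+\max_{i,j}|v_{1,j}/v_{1,i}|)$. By (A2), choose $u^i\in U$ with $u^i_i=0$ and $|u^i_j|\ge2A+2$ for $j\ne i$.

4. Fix an integer $n\ge\max\{M,L(M+1)/\delta\}$. Let $g_m(p)=a_m^T\operatorname{clip}(p)$ for $1\le m\le n$, where any $M$ of the vectors $a_m$ are independent. Scale these vectors so that, whenever $\|p\|_\infty\ge\epsilon_0$, fewer than $M$ indices satisfy $|g_m(p)|<2$.

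5. Choose $0<h\le\min\{1/4,\,2M^2/\kappa^2,\,\delta/(12L)\}$. Take it so small that a displacement of norm at most $2Lh$ changes each $g_m$ by at most $1$ and each coordinate by at most $1/(\kappa n)$.

Put $\rho=1-h$ and $\theta=h/(2nM)$.

### Step 2: The moving target

Define

$$\psi(y)=\frac1{2nM}\sum_{i=1}^M\sum_{m=1}^n\sum_{\pm}\operatorname{clip}(y\pm mu^i),\qquad\Psi(y)=h\sum_{k\ge0}\rho^k\psi(y/\rho^k).$$

Both functions are admissible. Since $|\psi_j(y)|\le\min(1,|y_j|)\le\sqrt{|y_j|}$ and $h/(1-\sqrt\rho)\le2$, we have

$$\|\Psi(y)\|_\infty\le\min\big(1,2\sqrt{\|y\|_\infty}\big),\qquad\Psi(y)=h\psi(y)+\rho\Psi(y/\rho). \tag{7}$$

We consider states with $p=y+e+\xi$. Here $y$ is the rescaled signal, $e\in\ker D$, and $\xi$ accounts for noise. The *tracking error* is $w=e-Q\Psi(y)$. The set

$$\mathcal S=\{(y,e):y\in[-\infty,\infty]^M,\ \|y\|_0\le s,\ e\in\ker D,\ \|w\|\le2\delta\}$$

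is compact and symmetric, and $\|e\|_\infty\le R$ on it.

The continuous map $(y,e)\mapsto y+e$ is injective on $\mathcal S$. Indeed, if $y+e=y'+e'$, then $e-e'$ is a $2s$-sparse kernel vector, so $e=e'$ and $y=y'$. The map is therefore a homeomorphism onto its compact image. On that image,

$$\phi_i(y+e)=\kappa w_i-e_i-(1-\theta)\operatorname{clip}(y_i+\kappa w_i) \tag{8}$$

defines an odd continuous function bounded by $R+2$. Extend it by Tietze's theorem and take the odd part. This gives an admissible $\phi_i$ with the same bound.

Choose $0<\xi_0\le\min(1,\epsilon_0)$ so that, for all $i$, all $p$, and all $\|\xi\|_\infty\le\xi_0$,

$$|\xi_i|+|\phi_i(p+\xi)-\phi_i(p)|\le\theta/n. \tag{9}$$

### Step 3: One round

For each of the $2nM$ triples $(i,m,\pm)$, perform two operations.

- Run Proposition 1 with radius $R+1$, $\Delta=\theta/n$, $g=g_m$, and
$$F(p)=\pm m\operatorname{clip}(g_m(p))\,u^i+\phi_i(p)\,v_1/v_{1,i}.$$
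- Apply the stage with all $\alpha_a=1$ and threshold $\theta$. We call this a *push*.

End the round by resetting all registers.

**Claim.** *Suppose the round starts at $p=y+e+\xi$, where $y\in\mathbb R^M$ is $s$-sparse, $\|w\|\le\delta$, and $\|\xi\|_\infty\le\xi_0$. Then it ends at $y+e^++\xi$, where $e^+\in\ker D$ and the vector $w'=e^+/\rho-Q\Psi(y/\rho)$ satisfies $\|w'\|\le\delta$.*

*Proof.* The round costs at most $h+h/n\le2h$. Thus $e^+=e-hQ\bar z$, where $h\bar z$ is the sum over all stages of the threshold times the vector $z$ in (5), and $\|\bar z\|_\infty\le2$. By (7),

$$\rho w'=w-hQ\big(\bar z-\psi(y)\big). \tag{10}$$

If initially $\|p\|_\infty<\epsilon_0$, then (6) and (7) give $\|w\|\le\delta/2$. Hence $\|w'\|\le(\delta/2+3Lh)/\rho\le\delta$.

Now suppose $\|p\|_\infty\ge\epsilon_0$. During the round, $e$ moves by at most $2Lh$. Its current value $\tilde e$ therefore satisfies $(y,\tilde e)\in\mathcal S$, and $p$ remains in $\mathcal P_{R+1}$. For all but at most $M-1$ indices $m$, we have $|g_m(p)|\ge1$ throughout the round, with a constant sign $\varsigma_m$. Consider a push $(i,m,\pm)$ with such an $m$, and let $\tilde w=\tilde e-Q\Psi(y)$ at that time.

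*Coordinate $i$.* Put $t=y_i+\kappa\tilde w_i$. By (8), (9) and Proposition 1, $p_i+r_i$ is within $2\theta/n$ of

$$t-(1-\theta)\operatorname{clip}(t)=\eta_1(t)+\theta\operatorname{clip}(t).$$

So $z_i$ is within $2/n$ of $\operatorname{clip}(t)$, and within $3/n$ of $\operatorname{clip}(y_i+\kappa w_i)$.

*Coordinates $j\ne i$.* The number $p_j+r_j$ is within $A$ of $y_j\pm\varsigma_mmu^i_j$. Since $\theta\le1$,

$$z_j=\operatorname{clip}(y_j\pm\varsigma_mmu_j^i)\quad\text{unless}\quad|y_j\pm\varsigma_mmu_j^i|<A+1 .$$

For fixed $i,j$, the exception occurs for at most one integer $\pm\varsigma_mm$.

Now average over all pushes. In each coordinate, the discarded indices $m$ contribute an error of at most $2(M-1)/n$. The remaining pushes contribute an error of at most $3/n$, and the feedback programs at most $1/n$. Consequently,

$$\bar z-\psi(y)=d/M+E,\qquad d=\operatorname{clip}(y+\kappa w)-\operatorname{clip}(y),\qquad\|E\|\le\frac{L(2M+2)}n\le2\delta .$$

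For every $j$, we have $d_jw_j\ge0$ and $|d_j|\le\kappa|w_j|$. Off the support of $y$, we have $d_j=\kappa w_j$. Since $w\in\ker D$, it follows that

$$\langle w,Qd\rangle=\langle w,d\rangle\ge\kappa\nu^2\|w\|^2=4M\|w\|^2 .$$

Therefore

$$\|w-hQd/M\|^2\le(1-8h+h^2\kappa^2/M^2)\|w\|^2\le(1-3h)^2\|w\|^2 .$$

By (10), $\rho\|w'\|\le(1-3h)\delta+2h\delta=\rho\delta$. ∎

### Step 4: Repetition

Let $K_0$ be the number of layers in a round, and put $c=-(\log\rho)/K_0$. Run round $j=0,1,\dots$ with its thresholds multiplied by $T_j=C_0B\rho^j$. This schedule has the form stated in the theorem.

Let $\bar\xi\perp\ker D$ solve $D\bar\xi=\varepsilon$, and take $\bar x=x^*+\bar\xi$. At $x^0=0$ we have $p=x^*-Qx^*+\bar\xi$. Choose $C_0$, independently of $B$, so large that:

- $\|Qy\|+\|Q\Psi(y)\|\le\delta$ whenever $\|y\|_\infty\le1/C_0$, which is possible by (7);
- $\|\bar\xi\|_\infty\le C_0\xi_0\|\varepsilon\|_2$ for every $\varepsilon$.

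Suppose $\|\varepsilon\|_2\le B\exp(-ck)$, and put $j=\lfloor k/K_0\rfloor$. Then $\|\bar\xi/T_l\|_\infty\le\xi_0$ for all $l\le j$. The claim applies inductively to each round $l<j$, with $y=x^*/T_l$ and $\xi=\bar\xi/T_l$.

For $j\ge1$ the registers have just been reset, so $\|x^{jK_0}-\bar x\|\le(L+\delta)T_j$. For $j=0$ we have $\|x^0-\bar x\|=O(T_0)$ directly. Every layer satisfies

$$\|x^{l+1}-\bar x\|\le\|I-\gamma_lG\|\,\|x^l-\bar x\|+L\theta_l .$$

Applying this fewer than $K_0$ times gives $\|x^k-\bar x\|=O(T_j)$, with a constant depending only on $(D,W,s)$. Finally, $\|\bar\xi\|_\infty\le\xi_0T_j$ and $T_j\le C_0B\exp(-ck)/\rho$. This proves (4). ∎

## Appendix B. Proof of Proposition 1

Every program is an odd map, so it cannot create a nonzero constant. Lemma 2 shows that registers bounded away from zero can serve in place of one. Lemma 3 lets us create such registers while preserving a stored value.

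All $O(\cdot)$ and $o(\cdot)$ terms refer to $\tau\to0$, with the other parameters fixed. They are uniform over $p\in\mathbb R^M$ and over bounded sets of register values.

**Reads.** A *read* has a target register $a$, a weight $\beta\ne0$, and an *argument*

$$u=p+\sum_{a'\ne a}\alpha_{a'}q_{a'}v_{a'}.$$

It consists of two stages. The first has threshold $\tau$. Its multipliers are $-\tau/\beta$ on $q_a$ and $\alpha_{a'}$ on the other registers, with each zero $\alpha_{a'}$ replaced by $\sqrt\tau$. The second has threshold zero and the reciprocal multipliers. By (5),

$$q_a^+=q_a+\beta\langle v_a,z\rangle,\qquad z=\operatorname{clip}\big((u+O(\sqrt\tau))/\tau\big).$$

The other registers change by $O(\sqrt\tau)$, and $p$ changes by $O(\tau)$. If $|u_i|$ exceeds a fixed positive margin, then $z_i=\operatorname{sign}(u_i)$ for small $\tau$.

**Lemma 2 (Evaluation with a reference).** *Let $\mathcal R=\{1,2\}$ and $a=3$, or let $\mathcal R=\{3\}$ and $a\in\{1,2\}$. Fix a real admissible $f$ and numbers $R,\Delta>0$ and $0<m_-<m_+$. There are a finite list of reads and resets and a constant $C_f$ with these properties.*

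- *The cost is $O(\tau)$, and registers other than $q_a,q_4,q_5$ change by $o(1)$.*
- *The register $q_a$ changes by $J+o(1)$, where always $|J|\le C_f$.*
- *If $p\in\mathcal P_R$ and $m_-\le\|q_{\mathcal R}\|_2\le m_+$, then $|J-f(p)|\le\Delta$ for small $\tau$.*

*If the weights of the reads into $q_a$ are divided by a fixed $n'$, the change is $J/n'+o(1)$, with the same bounds on $J$.*

*Proof.* The list has $n$ passes, indexed by $t=1,\dots,n$. Each pass resets $q_4,q_5$ and then performs three steps.

**Step 1: Discretize the reference.** Read into $q_4$ with weight $1$. Use the argument $p+tq_1v_1+t^2q_2v_2$ or $p+tq_3v_3$, according to $\mathcal R$.

Under the hypothesis on $q_{\mathcal R}$, each entry of the argument is a polynomial in $t$ of degree at most two, with coefficient vector bounded away from zero. Vandermonde matrices are invertible, so there is a positive margin that each entry violates for at most two values of $t$. Thus, outside at most $2M$ passes, the read sees a vector $z^\circ\in\{\pm1\}^M$. It then gives $q_4$ a value in

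$$\mathcal C=\{\langle v_4,z\rangle:z\in\{\pm1\}^M\}.$$

This set is finite and symmetric, and $0\notin\mathcal C$ by (3).

**Step 2: Encode the position of $p$.** Take a finite equispaced grid in $\mathbb R$, independent of $n$. Make it long and fine enough that the following hold for every translate $\mathcal A$ by a number in $[0,1]$ and every $\chi\in\mathcal C$.

- If $p+\alpha\chi v_4$ and $p'+\alpha\chi v_4$ have the same signs for all $\alpha\in\mathcal A$, then $|f(p)-f(p')|\le\Delta/2$. Moreover, $|p_i|\le R$ then implies $|p_i'|\le R+1$.
- If $|p_i|\le R$, then $p_i+\alpha\chi v_{4,i}$ has opposite signs at the two ends of $\mathcal A$.

This is possible because $f$ is continuous on $[-\infty,\infty]^M$. Choose generic translates $\mathcal A_t$, so that the finite sets

$$\{\alpha\chi v_{4,i}:\alpha\in\mathcal A_t,\ \chi\in\mathcal C,\ 1\le i\le M\}$$

are disjoint for different $t$.

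Read into $q_5$ at the argument of Step 1 with weight $\beta_\circ$. Then read into $q_5$ at each argument $p+\alpha q_4v_4$, $\alpha\in\mathcal A_t$, with weight $\beta_\alpha$. By disjointness, these arguments have a fixed positive margin outside at most $M$ further passes.

In each remaining pass, the observed signs form a *record* $\pi=(z^\circ,(z^\alpha)_{\alpha\in\mathcal A_t})$. By a record we mean a tuple of vectors in $\{\pm1\}^M$ such that, for some $p^\pi\in\mathcal P_R$,

$$z^\alpha=\operatorname{sign}\big(p^\pi+\alpha\langle v_4,z^\circ\rangle v_4\big)\quad\text{for all }\alpha\in\mathcal A_t .$$

Records come in pairs $\pm\pi$, and their number is bounded independently of $n$. Up to $o(1)$, the registers now hold

$$q_4^\pi=\langle v_4,z^\circ\rangle,\qquad q_5^\pi=\beta_\circ\langle v_5,z^\circ\rangle+\sum_\alpha\beta_\alpha\langle v_5,z^\alpha\rangle .$$

Put $\varrho(\pi,i)=q_5^\pi v_{5,i}/(q_4^\pi v_{4,i})$. We claim that, for generic weights $\beta$,

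$$\varrho(\pi,i)=\varrho(\tilde\pi,j)\iff\tilde\pi=\pm\pi\ \text{ and }\ i=j. \tag{11}$$

The reverse implication is immediate. Both ratios are linear in $\beta$, so for the forward implication it suffices to treat pairs that agree for every $\beta$. For such a pair and every $\alpha$,

$$(\ell^Tz^\alpha)(\ell^T\tilde z^\circ)=(\ell^T\tilde z^\alpha)(\ell^Tz^\circ)$$

holds at $\ell=\ell_5$. By (A1), it holds identically in $\ell$.

Suppose $\tilde z^\circ\ne\pm z^\circ$. Unique factorization gives $z^\alpha=\pm z^\circ$ and $\tilde z^\alpha=\pm\tilde z^\circ$ for every $\alpha$. In each record, some coordinate changes sign between the ends of the grid, and hence every coordinate does. This forces both $z^\circ$ and $\tilde z^\circ$ to equal $\pm\operatorname{sign}(v_4)$, a contradiction.

Thus $\tilde z^\circ=\pm z^\circ$, and the identity gives $\tilde\pi=\pm\pi$. Then (A2) gives $i=j$. Fix nonzero weights for which (11) holds.

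**Step 3: Look up the value.** Choose $A_1>0$ and $A_2$ so that $R+2\le|A_1\chi v_{4,j}|\le A_2$ for all $\chi\in\mathcal C$ and all $j$.

From each pair $\pm\pi$, choose one record $\pi$, a point $p^\pi$, and an index $i$ with $|p^\pi_i|\le R$. If $f(p^\pi)\ne0$, make two reads into $q_a$, with respective arguments and weights

$$p+\Lambda_t\big(q_5v_5-\varrho(\pi,i)q_4v_4\big)\pm A_1q_4v_4,\qquad\pm\frac{f(p^\pi)}{2n\,\ell_{a,i}\operatorname{sign}(q_4^\pi v_{4,i})}.$$

Let $\tilde\pi$ be the observed record, and let $\zeta$ be entry $j$ of $q_5^{\tilde\pi}v_5-\varrho(\pi,i)q_4^{\tilde\pi}v_4$. By (11), $\zeta=0$ exactly when $\tilde\pi=\pm\pi$ and $j=i$. In that case $|p_i|\le R+1$, so the two reads see the signs $\pm\operatorname{sign}(q_4^{\tilde\pi}v_{4,i})$ in coordinate $i$.

If $\zeta\ne0$, the reads see the same sign in coordinate $j$, unless $|p_j+\Lambda_t\zeta|\le A_2+1$. Each pass has only finitely many possible nonzero values of $\zeta$. Choose $\Lambda_1,\Lambda_2,\dots$ increasing so fast that these exceptional sets of values of $p_j$ are disjoint for different passes. This discards at most $M$ more passes.

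Every remaining pass adds $\pm f(p^\pi)/n$ to $q_a$, where $\tilde\pi=\pm\pi$. Since $f$ is odd, this is within $\Delta/(2n)$ of $f(p)/n$. For any input, the reads into $q_a$ in one pass add at most $C_f/n$ in modulus, where $C_f$ is independent of $n$. Their total $J$ therefore satisfies $|J|\le C_f$. Under the hypotheses on $p$ and $q_{\mathcal R}$,

$$|J-f(p)|\le\Delta/2+4M(C_f+\sup|f|)/n\le\Delta$$

for large $n$. The same argument applies after dividing the weights by $n'$. ∎

Let $\Pi$ be the orthogonal projector onto $U$. For nonzero $\sigma\in\{-1,0,1\}^M$, define

$$\operatorname{clip}_\sigma(u)_i=\begin{cases}\sigma_i,&\sigma_i\ne0,\\ \operatorname{clip}(u_i),&\sigma_i=0,\end{cases}\qquad T_\sigma(u)=u-\Pi\operatorname{clip}_\sigma(u)\quad(u\in U).$$

**Lemma 3 (A nonvanishing reference).** *There is an invertible linear map $Y$ on $U$, diagonal in the basis $v_1,v_2$, such that for all sufficiently large $\Gamma$ and every nonzero $\sigma$,*

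$$\inf_{t\in\mathbb R}\big\|T_\sigma\big(\Gamma Y\,T_\sigma(tv_1)\big)\big\|>0 .$$

*Proof.* By (A3), $|v_{1,i}|$ has a unique maximizer $i_*$. Put $Y=\operatorname{diag}(v_{2,i_*}^2,-v_{1,i_*}^2)$. Since $\Pi\mathbf 1_i=\omega_i(v_{1,i}v_1+v_{2,i}v_2)$, we have

$$(Y\Pi\mathbf 1_{i_*})_{i_*}=0. \tag{12}$$

Fix $\sigma$. Let $Z$ be the zero set of $T_\sigma$, and let $\varphi(t)=T_\sigma(tv_1)$. Because $\|T_\sigma(u)-u\|\le L$, the set $Z$ is bounded, and the norm in the lemma tends to infinity as $|t|\to\infty$. It therefore suffices to show that $\Gamma Y\varphi$ avoids $Z$. By (3), $0\notin Z$.

*Case 1: $Z$ misses $\mathbb Rv_1$.* Then $\|\varphi\|$ is bounded away from zero, so every large $\Gamma$ works.

*Case 2: $Z=\{t_0v_1\}$.* The equation $\Gamma Y\varphi(t)=t_0v_1$ requires $\langle v_2,\operatorname{clip}_\sigma(tv_1)\rangle=0$. This function of $t$ has finitely many affine pieces. On each piece, its constant term is $\langle v_2,z\rangle$ for a nonzero $z\in\{-1,0,1\}^M$. By (3), it has finitely many zeros. Since $t_0\ne0$, each zero excludes at most one $\Gamma$.

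*Case 3: $Z$ contains $t_0v_1$ and at least one other point.* For any distinct $u,u'\in Z$,

$$\|u-u'\|\le\|\operatorname{clip}_\sigma(u)-\operatorname{clip}_\sigma(u')\|\le\|u-u'\|.$$

The second inequality holds coordinatewise, so equality holds in every coordinate. Hence $u-u'$ vanishes on the support of $\sigma$.

By (A2), a nonzero vector of $U$ has at most one zero entry. So the support of $\sigma$ is a single index $i$, and $u_j\ne u_j'$ for $j\ne i$. Coordinatewise equality then forces $|u_j|\le1$ for $j\ne i$. Thus $0=T_\sigma(u)=(u_i-\sigma_i)\Pi\mathbf 1_i$. It follows that every $u\in Z$ has $u_i=\sigma_i$ and $\|u\|_\infty=1$.

Consequently $i=i_*$, and $t_0=\sigma_i/v_{1,i}$ is the only zero of $\varphi$. Near $t_0$, we have $|tv_{1,j}|<1$ for $j\ne i$, so $\varphi(t)$ is a multiple of $\Pi\mathbf 1_i$. By (12), $\Gamma Y\varphi(t)$ then has $i$-th entry zero and lies outside $Z$. Away from $t_0$, the argument of Case 1 applies. ∎

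**Proof of Proposition 1.** Begin by resetting all registers. Since $g(0)=0$, the hypothesis $|g(p)|\ge1$ bounds $\|p\|_\infty$ away from zero. We first accumulate an approximation of $g(p)$ in $q_3$, and then use $q_3$ as a reference.

**Step 1: Probes.** Write $u=q_1v_1+q_2v_2$. A *probe* has a threshold $\theta>0$, a number $\Lambda>0$, and a diagonal map $X$ on $U$. Its first stage replaces $(u,q_3)$ by $(\theta Xu,\theta\Lambda q_3)$ and thresholds at $\theta$. Its second stage divides $u$ by $\theta$ and $q_3$ by $\theta\Lambda$. Both stages have multiplier zero on the other registers. The result is

$$u^+=Xu-\Pi z,\qquad q_3^+=q_3-\langle v_3,z\rangle/\Lambda,\qquad z=\operatorname{clip}(p/\theta+Xu+\Lambda q_3v_3).$$

We run $n$ trials. In trial $t$, put $l=4(n-t)+1$ and apply these three probes:

| Probe | $\theta$ | $\Lambda$ | $X$ |
|---|---|---|---|
| 1 | $\tau^{l+3}$ | $\tau^{-1/2}$ | $0$ |
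| 2 | $\tau^{l+2}$ | $\tau^{-1/4}$ | $\operatorname{diag}(\Gamma,0)$ |
| 3 | $\tau^{l+1}$ | $\tau^{-1/8}$ | $\Gamma Y$ |

Here $\Gamma$ is a large constant depending only on $(D,W)$. The probes always change $q_3$ by $o(1)$. They leave $\|u\|\le m_+$, for a constant $m_+$ independent of $n$ and $\tau$.

Finish the trial with the list of Lemma 2 for $f=g$, reference $\{1,2\}$, radius $R+1$, and accuracy $1/8$. Use the constant $m_-$ obtained in Step 2. Run this list with parameter $\tau^{4n+1}$, and divide its weights into $q_3$ by $n$. Then $|q_3|\le C_g+o(1)$ before every probe, whether or not earlier trials succeeded.

**Step 2: Most trials succeed.** Call a trial *good* if no coordinate of the initial $p$ has modulus in $(\tau^{l+4},\tau^l]$. These intervals are disjoint, so at most $M$ trials are not good.

In a good trial, let $\sigma_i=\operatorname{sign}(p_i)$ if initially $|p_i|>\tau^l$, and let $\sigma_i=0$ otherwise. For small $\tau$ we have $\sigma\ne0$. Earlier trials have total cost $O(\tau^{l+4})$. Hence, in each of the three probes,

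- $p_i/\theta=O(\tau)$ where $\sigma_i=0$;
- $\sigma_ip_i/\theta\ge1/(2\tau)$ where $\sigma_i\ne0$.

Suppose first that $\tau^{-1/2}|q_3|\min_i|v_{3,i}|\ge2$ at the start of the trial. Probe 1 then has $z\in\{\pm1\}^M$, so (3) bounds the resulting $|q_1|$ away from zero. Since $\|u^+\|\ge\|Xu\|-L$, a sufficiently large $\Gamma$ gives $\|u\|\ge1$ after probes 2 and 3.

Otherwise, $q_3=O(\tau^{1/2})$ before probe 2, and $q_3=O(\tau^{1/4})$ before probe 3. In both probes $\Lambda q_3=o(1)$. Their output is therefore

$$T_\sigma\big(\Gamma Y\,T_\sigma(\Gamma q_1v_1)\big)+o(1),$$

where $q_1$ is the value after probe 1. Lemma 3 bounds its norm away from zero.

In either case $\|u\|\ge m_-$ for small $\tau$, where $m_->0$ depends only on $(D,W)$. In particular, the constant $C_g$ is independent of $n$.

**Step 3: Load the feedback.** Choose $n\ge8M(C_g+\sup|g|)$. After all trials,

$$|q_3-g(p)|\le\tfrac18+\tfrac18+o(1).$$

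Thus $1/2\le|q_3|\le\sup|g|+1$ for small $\tau$. Reset every other register. Apply Lemma 2 twice, with reference $\{3\}$ and radius $R+1$, to write $\langle v_1,F(p)\rangle$ into $q_1$ and $\langle v_2,F(p)\rangle$ into $q_2$. Finally, reset all registers except $q_1,q_2$.

The accuracy in these two applications is arbitrary, the total cost is $O(\tau)$, and $F$ is uniformly continuous. Choosing first the accuracy and then $\tau$ small enough proves the proposition. ∎

## Appendix C. Proof of Theorem 2

### Part (a)

**Step 1: Reduction to examples.** For the weights (1), $G=\operatorname{diag}(\omega)^{-1}P$. Here $P$ is the Euclidean projector onto the row space of $D$, and $\omega_i=P_{ii}$. Both are rational in $D$. Put

$$\tilde v_a=G\prod_{a'\ne a}(G-\lambda_{a'}I)\,\mathbf 1_1 .$$

This vector is zero if $\lambda_a$ is repeated. It is a nonzero multiple of $v_a$ if $\lambda_a$ is simple and $v_{a,1}\ne0$. For each form $\Phi$ in (A1) and each $i\ne j$, consider

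$$\prod_a\Phi(\operatorname{diag}(\omega)\tilde v_a),\qquad\prod_a(\tilde v_{a,i}^2-\tilde v_{a,j}^2),\qquad\prod_{a\ne a'}(\tilde v_{a,i}\tilde v_{a',j}-\tilde v_{a,j}\tilde v_{a',i}), \tag{13}$$

where the last product runs over ordered pairs.

These expressions are symmetric polynomials in the $\lambda_a$, with coefficients rational in $D$. Hence they are rational functions of $D$. If none of them vanishes, Assumption 1 holds.

Both $\mathbb R^{N\times M}$ and the product of $M$ unit spheres are connected analytic manifolds. On such a manifold, a polynomial that is not identically zero vanishes only on a null set. It therefore suffices to find, for each expression in (13) separately, a unit-column dictionary at which it is nonzero.

**Step 2: An explicit family.** Let $m=M-N$. Let $D_y$ consist, in an order to be chosen, of the $N$ columns of the identity and $m$ copies of a vector $y\in\mathbb R^N$ with positive entries. Use the label $0$ for the copies and $h=1,\dots,N$ for the identity columns. With $\Omega=1+m\|y\|_2^2$, the numbers $\mu=1/\omega$ are

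$$\mu_0=\Omega/\|y\|_2^2,\qquad\mu_h=(1-my_h^2/\Omega)^{-1}.$$

Define

$$\ell(0)=\frac1{m(\mu_0-\lambda)},\qquad\ell(h)=\frac{y_h}{\lambda-\mu_h},\qquad v=\operatorname{diag}(\mu)\ell .$$

Then $v-\lambda\ell\in\ker D_y$. The vector $\ell$ lies in the row space exactly when

$$\sum_{h=1}^N\frac{my_h^2}{\lambda-\mu_h}=\frac1{\mu_0-\lambda}. \tag{14}$$

In that case $Pv=\lambda\ell$, so $Gv=\lambda v$.

Take $y_h=\tau^{n_h}$, where $0<n_1<\dots<n_N$ are linearly independent over $\mathbb Q$. As $\tau\to0$, we have $\mu_0\sim y_1^{-2}$ and $\mu_h-1\sim my_h^2$.

For fixed $\lambda>1$, equation (14) divided by $y_1^2$ tends to $m/(\lambda-1)=1$. For $2\le a\le N$, substitute $\lambda=1+my_a^2x$ with $x>1$. The equation then tends to $1/(x-1)=a-1$. Each limiting equation has a simple root. The intermediate value theorem therefore gives $N$ distinct eigenvalues:

$$\lambda_1\to1+m,\qquad\lambda_a-1\sim\frac a{a-1}\,my_a^2\quad(2\le a\le N).$$

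The entries $\ell(0),\dots,\ell(N)$ are asymptotic to nonzero multiples of powers of $\tau$. Their exponents are

$$(2n_1,\ n_1,\dots,n_N)\qquad\text{for }a=1,$$

$$(2n_1,\ -n_1,\dots,-n_a,\ n_{a+1}-2n_a,\dots,n_N-2n_a)\qquad\text{for }a\ge2 .$$

Each list is affinely independent over $\mathbb Q$. Thus distinct quadratic monomials in these entries have distinct orders. Any fixed nonzero quadratic form in the $N+1$ entries is therefore nonzero for small $\tau$.

**Step 3: Verification.** For a form $\Phi$ in (A1), choose a monomial with a nonzero coefficient. Place identity columns at its one or two indices. This monomial survives when the $m$ repeated variables are identified, so Step 2 shows that the first product in (13) is nonzero.

For (A2) and (A3), place identity columns $h\ne h'$ at positions $i,j$. The entries $v(h)$ and $v(h')$ have different orders in $\tau$, so the second product is nonzero. Their ratio is a fixed nonzero multiple of $(\lambda-\mu_{h'})/(\lambda-\mu_h)$. This function of $\lambda$ is injective, so the third product is nonzero.

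Each expression, restricted to its family $D_y$, is thus a nonzero rational function of $y$. It is nonzero at points $y$ arbitrarily close to $\mathbf 1/\sqrt N$. At such a point, the matrix

$$S=I+\frac{1-\|y\|_2^2}{2y_1y_2}\big(\mathbf 1_1\mathbf 1_2^T+\mathbf 1_2\mathbf 1_1^T\big)$$

is positive definite, has unit diagonal, and satisfies $y^TSy=1$. The dictionary $S^{1/2}D_y$ has unit columns and the same row space as $D_y$, hence the same $G$ and $\omega$. This is the required example.

### Part (b)

Take $\omega=\mathbf 1$. Conditions (A1) and (A3) require finitely many nonzero quadratic forms to be nonzero at each $v_a$.

The row space of $D$ contains a vector $y$ with no zero entry. For almost every $\Sigma$, none of these forms vanishes at $\Sigma y$. Hence none vanishes identically on the row space of $D\Sigma$. The minors in (A2) do not vanish identically on that space either, because the columns are pairwise independent.

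A uniformly random orthonormal basis $V=[v_1,\dots,v_N]$ of this row space therefore satisfies (A1)–(A3) almost surely. Write $V^T=SD\Sigma$ with $S$ invertible, and put $H=S^T\operatorname{diag}(1,\dots,N)S$. Then $G=V\operatorname{diag}(1,\dots,N)V^T$, so Assumption 1 holds. ∎
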